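# On Forgetting the Random Initialization in Infinitely Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a wide neural network has to pay for its random initialization. In the neural tangent kernel (NTK) limit, a ReLU network on $d$-dimensional data starts from a rough Gaussian process. Chen, Li and Lin showed that this limits the generalization error to $n^{-3/(d+3)}$, however smooth the regression function is. We show that the obstruction disappears when the output is multiplied by a single trainable scalar, initially equal to one.

We first prove that the resulting nonlinear gradient flow satisfies the oracle inequality of kernel ridge regression centered at zero. This holds for every bounded kernel, every input distribution and every bounded initial function. Consequently, standardly initialized deep ReLU networks attain minimax rates up to $n^{-(d+1)/(2d+1)}$, which beats $n^{-1/2}$ in every dimension. We then determine the learning curve and find that the initial function tunes the regularization, in the manner of empirical Bayes. When its covariance equals the training kernel, the single training time $t=n$ adapts to both the smoothness and the eigenvalue decay. Finally, an ordinary linear head with Gaussian weights removes the curse of dimensionality as well.

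## 1 Introduction

Neural networks generalize well on high-dimensional data, and explaining this is a central task of learning theory. Empirical risk minimizers over suitable network classes attain nearly minimax rates [29]. Such results leave open what gradient descent finds from a random starting point.

NTK theory [2] addresses the dynamics: as the width grows, training becomes a kernel gradient flow. Along this route, Lai et al. [3] and Li et al. [4] proved that early-stopped ReLU networks are minimax optimal. They used a *mirrored initialization*, which forces the initial output to vanish.

Chen, Li and Lin [1] showed that this device matters. Under standard initialization the initial output is a rough Gaussian process $G$, and the flow has to learn $f^*-G$ instead of $f^*$. The best rate is then $n^{-3/(d+3)}$. They concluded that mirrored initialization is preferable, and that the infinite-width theory misses something about real networks.

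In the NTK limit, every parameter moves infinitesimally, so the coefficient of $G$ stays equal to one. A parameter shared by the whole network, such as an output scale or a weight in a narrow head, does not freeze in this way. This leads to the following question:

*Can plain gradient flow make an infinitely wide network forget its initialization, or even profit from it?*

### 1.1 Our contribution

We train $f=e^{\gamma}g$, where $g$ is the standardly initialized network and $\gamma$ is one more parameter, starting at $0$. The initial function is unchanged. All parameters have the same learning rate, and there is no penalty.

• *One scalar removes the curse of dimensionality.* The flow satisfies an oracle inequality in which the roughness of $G$ plays no role (Theorem 4.2). For the networks of [1] and smooth targets, the rate improves from $n^{-3/(d+3)}$ to $n^{-(d+1)/(2d+1)}$. We also prove a matching lower bound (Theorem 4.4).

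• *Random initialization tunes the regularization.* The gain adjusts until the uncancelled part of the initial function is as large as the unlearned part of the target. This yields a rate-optimal stopping rule that uses neither the smoothness, the noise level, nor validation data (Theorem 4.5). If $G$ has the training kernel as its covariance, the rule is $t=n$. At that time the flow satisfies MacKay's equations for maximizing the marginal likelihood, up to constant factors. This property fails under mirrored initialization.

• *A linear head has the same effect.* Up to logarithms, the rate $n^{-(d+1)/(2d+1)}$ is also attained when the gain is replaced by a linear layer of any fixed width with Gaussian weights (Theorem 4.6).

### 1.2 Related works

Error caused by a nonzero initial output was studied in [5, 6], and its rate was determined in [1]. The usual remedy is to cancel or shrink that output by hand.

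The closest work on the optimization side is by Wu et al. [7]. For finite-dimensional least squares, they showed that weight normalization rescales the part of the initialization that the data do not see. The limit can then be closer to the minimum-norm solution, or farther from it. Azulay et al. [8] identified the limit of a single linear neuron as that of a time-warped mirror flow, when the outer weight dominates the norm of the inner one. Our time change follows their idea, and our conservation laws are versions of the balancedness identity [9]. In our setting the initial function has infinite RKHS norm, and the object of study is the risk along the path. Deriving risk bounds from a deterministic inequality for the iterates is in the spirit of [10]. Littwin et al. [11] derived the dynamics of wide networks with a narrow layer and observed better performance experimentally.

Choosing a prior scale by marginal likelihood goes back to MacKay [12]. Szabó et al. [13] determined its rates in the white noise model, including a saturation like the one we find. Antorán et al. [14] use prior samples to compute MacKay's update explicitly. Adaptive stopping rules for kernel gradient descent have been built from residuals [15, 16] and from a likelihood [17]. In Theorem 4.5, the gradient flow does the tuning itself.

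## 2 Preliminaries

### 2.1 Model and notations

We observe $n$ independent pairs with $x_i\sim\mu$ on $\mathcal X$ and $y_i=f^*(x_i)+\epsilon_i$.

**Assumption 1.** The function $f^*$ is bounded, $\mathbf E[\epsilon\mid x]=0$, and $\mathbf E[\epsilon^4\mid x]\le\sigma^4$.

**Notations.** We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $\langle f,g\rangle_n=\frac1n\sum_if(x_i)g(x_i)$. The vectors $Y=(y_i)$ and $\epsilon=(\epsilon_i)$ are treated as functions on the sample. The training loss is $\mathcal L(f)=\frac12\|f-Y\|_n^2$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$, $t$ and $\lambda$.

### 2.2 Reproducing kernel Hilbert space

Let $K$ be a measurable kernel with separable RKHS $\mathcal H$ and $K(x,x)\le\kappa^2$. Let $(\lambda_i,e_i)$ be the positive eigenvalues and the eigenfunctions of its integral operator. The space $[\mathcal H]^s$ consists of the functions $\sum_ia_i\lambda_i^{s/2}e_i$, with squared norm $\sum_i a_i^2$. Define the effective dimension and the approximation error by

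$$\mathcal N(\lambda)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda},\qquad \mathcal A(\varphi;\lambda)=\min_{v\in\mathcal H}\big\{\|\varphi-v\|^2+\lambda\|v\|_{\mathcal H}^2\big\}.\tag{1}$$

The map $\varphi\mapsto\mathcal A(\varphi;\lambda)^{1/2}$ is a norm. For $0<s\le1$ we have $\mathcal A(\varphi;\lambda)\le\lambda^s\|\varphi\|^2_{[\mathcal H]^s}$. If $\lambda_i\asymp i^{-\beta}$ with $\beta>1$, then $\mathcal N(\lambda)\asymp\lambda^{-1/\beta}$ on $(0,1]$.

**Definition 2.1 (Exact smoothness).** A function $\varphi$ has exact smoothness $s\in(0,1]$ if $\mathcal A(\varphi;\lambda)\asymp\lambda^s$ for $\lambda\in(0,1]$.

Every $\varphi\in\mathcal H$ with $\|\varphi\|>0$ has exact smoothness $1$. For $s<1$, it suffices that $\varphi=\sum_i\varphi_ie_i$ with $\sum_{\lambda_i<\lambda}\varphi_i^2\asymp\lambda^s$. Conditions of this type underlie the lower bounds in [1, 30].

### 2.3 Kernel gradient flow

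Let $G$ be a bounded function, independent of the sample. For $\rho\in\mathbb R^n$ put $S^*\rho=\frac1n\sum_i\rho_iK(x_i,\cdot)$. The *kernel gradient flow with a gain* is the gradient flow of $\mathcal L$ in $(\gamma,u)\in\mathbb R\times\mathcal H$, started at $(0,0)$:

$$f_t=e^{\gamma_t}(G+u_t),\qquad\rho_t=f_t-Y,\qquad \dot\gamma_t=-\langle\rho_t,f_t\rangle_n,\qquad\dot u_t=-e^{\gamma_t}S^*\rho_t.\tag{2}$$

The loss is nonincreasing and $\gamma_t^2+\|u_t\|_{\mathcal H}^2\le t\mathcal L(G)$, so the solution exists for all time. We write

$$b_t=e^{\gamma_t},\qquad h_t=b_tu_t,\qquad M_t^2=b_t^2+\|h_t\|_{\mathcal H}^2,\qquad w_t=\int_0^tb_{t'}\,dt',\qquad\psi_t=b_tw_t.\tag{3}$$

Thus $f_t=b_tG+h_t$. We call $\psi_t$ the *clock*. It is computed from the path of the gain alone. Freezing $\gamma$ at zero gives ordinary kernel gradient flow, for which $\psi_t=t$.

## 3 Network and Neural Tangent Kernel

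### 3.1 Network settings

We use either of the two settings of [1]:

- $\mathcal X\subset\mathbb R^d$ is a bounded smooth domain, $\mu$ has a density bounded above and below, and $\tilde x=(x,1)$.
- $\mathcal X=\mathbb S^d$, $\mu$ is uniform, and $\tilde x=x$.

We take $L\ge2$ hidden layers of width $m$. We also take $d\ge3$, so that $3/(d+1)<1$. With $x^{(0)}=\tilde x$, the network is

$$\alpha^{(l)}=\sqrt{2/m}\;W^{(l-1)}x^{(l-1)},\qquad x^{(l)}=\max(\alpha^{(l)},0)\quad(1\le l\le L),\qquad g(x;\theta)=W^{(L)}x^{(L)}.\tag{4}$$

**Standard initialization.** All weights are i.i.d. $N(0,1)$. The predictor $f^{\rm NN}=e^\gamma g(\cdot;\theta)$ starts from $\gamma=0$, and $(\gamma,\theta)$ follows the gradient flow of $\mathcal L$. An output scale with this parametrization is used, for example, in [19].

### 3.2 Network at initialization

We use three known facts.

1. As $m\to\infty$, the function $g(\cdot;\theta_0)$ converges in law in $C(\overline{\mathcal X})$ to a centered Gaussian process $G$ with covariance $K^{\rm RF}$ [20].
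2. The initial tangent kernel converges pointwise in probability to $K^{\rm NT}$. For several outputs, the limit is $K^{\rm NT}$ times the identity [2, 23].
3. The two RKHSs are the Sobolev spaces $\mathcal H^{\rm NT}\cong H^{(d+1)/2}$ and $\mathcal H^{\rm RF}\cong H^{(d+3)/2}$. Their eigenvalues are of order $i^{-(d+1)/d}$ and $i^{-(d+3)/d}$, and $\mathcal H^{\rm NT}\cong[\mathcal H^{\rm RF}]^{(d+1)/(d+3)}$. See [1, Appendix C], which builds on [4, 21, 22].

The next lemma is a quantitative form of the smoothness theorem in [1].

**Lemma 3.1 (Smoothness of the initial function).** Let $G_1,\dots,G_q$ be independent centered Gaussian processes whose covariance has RKHS $\mathcal H_0$ and eigenvalues $\asymp i^{-\beta_0}$. Suppose $\mathcal H\cong[\mathcal H_0]^{\beta/\beta_0}$ and $r=(\beta_0-1)/\beta\in(0,1)$. Then almost surely

$$\mathcal A\Big(\sum_ja_jG_j;\lambda\Big)\asymp|a|^2\lambda^r\qquad\text{for all }a\in\mathbb R^q,\ \lambda\in(0,1].$$

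For the fully trained ReLU network, this gives $r=3/(d+1)$. If the covariance of $G$ is $K$ itself, it gives $r=1-1/\beta$.

### 3.3 The kernel regime

**Proposition 3.2 (Convergence).** Fix the sample and $T<\infty$. Let $f_t$ solve (2) with $K=K^{\rm NT}$ and the Gaussian process $G$ above. The networks can be coupled with $G$ so that, as $m\to\infty$,

$$\sup_{t\le T}\big(|\gamma_t^{\rm NN}-\gamma_t|+\|f_t^{\rm NN}-f_t\|\big)\to0\quad\text{in probability.}$$

The body of the network thus stays in the kernel regime, although the limiting flow is nonlinear. Our results on (2) transfer to wide networks on bounded time intervals.

## 4 Impact of Initialization

### 4.1 Impact of the gain on the generalization error

The ridge estimator $\hat f$ with penalty $\lambda$ satisfies, for every $v\in\mathcal H$,

$$\|\hat f-v\|_n^2+\lambda\|\hat f\|_{\mathcal H}^2\le2\langle Y-v,\hat f-v\rangle_n+\lambda\|v\|_{\mathcal H}^2.$$

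The flow (2) satisfies the same inequality up to constants, at every time and from every starting function.

**Proposition 4.1 (Basic inequality).** Let the data and $G$ be arbitrary. For $t>0$ put $\lambda=1/\psi_t$. For every $\phi=cG+v$ with $c\in[0,1]$ and $v\in\mathcal H$,

$$\|f_t-\phi\|_n^2+\frac\lambda2M_t^2\le6\langle Y-\phi,f_t-\phi\rangle_n+\lambda\big(3+18\|v\|_{\mathcal H}^2\big).$$

The essential point is that $c=0$ is allowed. With a frozen gain, the coefficient of $G$ is always $1$.

### 4.2 Upper bound

Put $B^2=\kappa^2+\|G\|_\infty^2+\|f^*\|_\infty^2$ and $\lambda_{\min}=C_0B^2\log(2n/\delta)/n$, where $C_0$ is a large absolute constant.

**Theorem 4.2 (Oracle inequality).** Under Assumption 1, the following holds with probability at least $1-\delta$. Simultaneously for all $t>0$ with $\lambda=1/\psi_t\ge\lambda_{\min}$,

$$\|f_t-f^*\|^2+\lambda M_t^2\le C\left[\min_{c\in[0,1]}\mathcal A(f^*-cG;\lambda)+\lambda+\frac{\sigma^2(\mathcal N(\lambda)+1)}{n\sqrt\delta}\right],\tag{5}$$

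where $C$ is an absolute constant. If $\sigma=0$ and $f^*\in\mathcal H$, then for all $t>0$,

$$\|f_t-f^*\|^2\le C(1+\|f^*\|_{\mathcal H}^2)\max(1/\psi_t,\lambda_{\min}).$$

Moreover, $\psi_t\to\infty$ whenever $S^*Y\ne0$.

Taking $c=0$ gives the usual bound for a zero initial function, up to the term $\lambda$. Taking $c=1$ shows that the benefit of a good initial function, such as a pretrained one, is retained. Since $\mathcal N(\lambda)\le\kappa^2/\lambda$, every $f^*\in\mathcal H$ is learned at rate $n^{-1/2}$ or better, for any kernel and any distribution.

**Corollary 4.3 (Minimax rates under standard initialization).** Consider the network of Section 3.1 under Assumption 1, with noise whose conditional law has no atoms. Let $\frac1{d+1}<s\le1$ and $\|f^*\|_{[\mathcal H^{\rm NT}]^s}+\|f^*\|_\infty\le R$. Stop when the clock of the network reaches $n^{\frac{d+1}{s(d+1)+d}}$. For large $n$, and then large $m$, with probability at least $1-\delta$,

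$$\|f_t^{\rm NN}-f^*\|^2\lesssim\Big(1+R^2+\frac{\sigma^2}{\sqrt\delta}\Big)\,n^{-\frac{s(d+1)}{s(d+1)+d}}.$$

This is the minimax rate for Sobolev smoothness $s(d+1)/2$ [28]. By contrast, on the sphere, the same network with a frozen gain has error $\Omega(n^{-3/(d+3)})$ for every $s>3/(d+1)$ [1].

**Remark (A slow gain suffices).** Giving $\gamma$ a learning rate $\eta\le1$ amounts to replacing $K$ by $K/\eta$ and rescaling time. For $f^*\in\mathcal H^{\rm NT}$ and $\eta\ge n^{-(d-2)/(d+3)}$, inequality (5) gives the rate $\eta^{-d/(2d+1)}n^{-(d+1)/(2d+1)}$. This beats $n^{-3/(d+3)}$ as soon as $\eta\gg n^{-(d-2)/(d+3)}$.

### 4.3 Lower bound

We now describe the flow when the target is smoother than the initial function.

**Assumption 2.** We have $\lambda_i\asymp i^{-\beta}$ with $\beta>1$, and $\mathbf E[\epsilon^2\mid x]\ge\sigma_0^2>0$. The functions $G$ and $f^*$ have exact smoothness $r$ and $s$, where $1-1/\beta\le r<s\le1$.

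In the next two theorems we condition on $G$. Constants may depend on $K$, $G$, the data distribution and $\delta$. Put $\psi_*=n^{\beta/(s\beta+1)}$.

**Theorem 4.4 (Learning curve).** Under Assumptions 1 and 2 there is a constant $t_0$ such that, for large $n$, the following holds with probability at least $1-\delta$ for all $t\ge t_0$.

1. If $\psi_t\le n/\log^2n$, then $\|f_t-f^*\|^2\asymp\psi_t^{-s}+\psi_t^{1/\beta}/n$.
2. If $\psi_t\le\psi_*$, then $b_t^2\asymp\psi_t^{r-s}$ and $\|h_t\|_{\mathcal H}^2\asymp\psi_t^{1-s}$.
3. Until the clock first reaches $\psi_*$, we have $\psi_t\asymp t^{1/(1+s-r)}$.

On the same event, the smallest error over all times with $\psi_t\le n/\log^2n$ is $\asymp n^{-s\beta/(s\beta+1)}$.

Part 2 is a balance law. It says that $b_t^2\mathcal A(G;\lambda)\asymp\mathcal A(f^*;\lambda)$ at $\lambda=1/\psi_t$, so a rougher initial function forces a smaller gain.

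For the ReLU network and any smooth $f^*\ne0$, we obtain

$$b_t^2\asymp t^{-\frac{d-2}{2d-1}},\qquad\|f_t-f^*\|^2\asymp t^{-\frac{d+1}{2d-1}}$$

up to a time of order $n^{(2d-1)/(2d+1)}$. The exponent of the training time therefore also stays bounded as $d$ grows.

### 4.4 Self-tuning

Put $\zeta=r+1/\beta-1\ge0$. This exponent does not depend on the target.

**Theorem 4.5 (Adaptive training time).** Under Assumptions 1 and 2, for large $n$, the following holds with probability at least $1-\delta$. There are times with $t\psi_t^\zeta\in[n/2,2n]$, and at each of them

$$\psi_t\asymp\psi_*,\qquad\|f_t-f^*\|^2\asymp n^{-\frac{s\beta}{s\beta+1}}.$$

If $r=1-1/\beta$, this applies to $t=n$. In that case $\lambda=1/\psi_n$ also satisfies

$$\lambda\asymp\frac1{nb_n^2},\qquad\frac{\|h_n\|_{\mathcal H}^2}{b_n^2}\asymp\mathcal N(\lambda).\tag{6}$$

For the fully trained ReLU network, the rule is $t\psi_t^{2/(d+1)}=n$. By Lemma 3.1, the case $r=1-1/\beta$ occurs whenever $G$ is a bounded centered Gaussian process with covariance $K$. Examples are training only the last layer from standard initialization, and training all layers from the initialization of [18]. The rule $t=n$ then requires no knowledge of the smoothness, the spectrum or the dimension.

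To interpret (6), consider the prior $\mathcal{GP}(0,b^2K)$ with Gaussian noise of variance $\sigma^2$. The posterior mean $\hat f$ is the ridge estimator with $\lambda=\sigma^2/(nb^2)$. The marginal likelihood is stationary in $b$ exactly when $\|\hat f\|_{\mathcal H}^2/b^2$ equals the empirical effective dimension [12]. Up to constants, these are the two relations in (6).

The random initial function is essential here. Under mirrored initialization $G=0$, and identity (8) below gives $\gamma_t=\frac12\|u_t\|_{\mathcal H}^2\ge0$. Hence $\psi_n\ge n\gg\psi_*$.

### 4.5 Linear heads

Fix $q\ge1$ and give the network (4) $q$ outputs. Replace the gain by a linear layer, $f^{\rm NN}=a^\top g$, with $a_0\sim N(0,I_q)$. Proposition 3.2 holds with $a$ in place of $\gamma$, and the limiting flow is

$$f_t=a_t^\top(G+u_t),\qquad\dot a_t=-\langle\rho_t,G+u_t\rangle_n,\qquad\dot u_t=-a_t\,S^*\rho_t.\tag{7}$$

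Here $G$ has $q$ independent components, $u_t\in(\mathcal H^{\rm NT})^q$, and $u_0=0$.

**Theorem 4.6 (Linear head).** Let Assumption 1 hold and let $0\ne f^*\in\mathcal H^{\rm NT}$. For every $\delta>0$ there is a constant $C$ such that, for large $n$, with probability at least $1-\delta$ the flow (7) satisfies

$$\inf_{t\ge0}\|f_t-f^*\|^2\le Cn^{-\frac{d+1}{2d+1}}(\log n)^{12}.$$

## 5 Discussion

The curse of dimensionality found in [1] depends on the output scale being frozen. Once one scale parameter is trained, an infinitely wide network suppresses its initial function without intervention. What remains of that function sets the level of regularization.

The results have limits. They concern gradient flow, and we have not quantified the required width. The rate saturates at $s=1$, so a well-tuned mirrored network is faster when $f^*\in[\mathcal H]^s$ with $s>1$. Theorem 4.5 holds for each target of exact smoothness, and we do not claim it uniformly over Sobolev balls.

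Finally, we prove nothing about a network with neither a gain nor a narrow head. Rescaling one of its layers acts like a gain with learning rate of order $1/m$. Analyzing that effect requires controlling the hidden layers outside the kernel regime.

## Appendix A. Further notations

We drop the index $t$ when no confusion can arise. For a quantity $F$ along the flow (2), put

$$\operatorname{avg}F=\frac1{w_t}\int_0^tF_{t'}\,b_{t'}\,dt',\qquad\bar\rho=\operatorname{avg}\rho.$$

We treat $f^*$ and $G$ as additional features. For $z=(z_0,z_1,v)\in\mathbb R\oplus\mathbb R^q\oplus\mathcal H$, with Hilbert norm $|z|$, let

$$\varphi_z=z_0f^*+z_1^\top G+v,\qquad Q_\lambda(z)^2=\|\varphi_z\|^2+\lambda|z|^2.$$

Here $q=1$, except for linear heads. Lemma I.1 compares these quantities with their empirical versions and defines the noise level $\nu(\lambda)$.

## Appendix B. Proof of Proposition 3.2

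We treat the gain; the argument for a head is the same. Gradients at kinks are Clarke subgradients, which are convex combinations of back-propagated gradients. The chain rule holds along the flow at almost every time [25].

Up to time $T$, the parameters therefore stay within distance $\sqrt{T\mathcal L(f_0^{\rm NN})}=O_{\mathbf P}(1)$ of their initial values. We may thus work in a ball of fixed radius, where a standard perturbation argument applies [24].

Let $D^{(l)}$ be the diagonal matrix of ReLU gates, and define

$$\omega^{(L)}=\sqrt{2/m}\,W^{(L)\top},\qquad\omega^{(l)}=\sqrt{2/m}\,W^{(l)\top}D^{(l+1)}\omega^{(l+1)}.$$

Then $\nabla_{W^{(l-1)}}g=D^{(l)}\omega^{(l)}x^{(l-1)\top}$ and $\nabla_{W^{(L)}}g=x^{(L)\top}$. With probability tending to one, all weight matrices have operator norm $O(\sqrt m)$. Throughout the ball and for all inputs, the vectors $x^{(l)}$ and $\omega^{(l)}$ are then bounded, and $\alpha^{(l)}$ moves by $O(m^{-1/2})$.

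Fix $x$. Given the preceding layers, the initial coordinates of $\alpha^{(l)}$ are i.i.d. centered Gaussians, with variance of order $1/m$ with probability tending to one. Only $O_{\mathbf P}(m^{2/3})$ of them are smaller than $m^{-5/6}$ in absolute value. At most $O(m^{2/3})$ of the others can change their gate.

At initialization, $D^{(l+1)}\omega^{(l+1)}$ depends on $W^{(l)}$ only through $W^{(l)}x^{(l)}$. By Gaussian conditioning, $\omega^{(l)}$ is a bounded multiple of $x^{(l)}/|x^{(l)}|$ plus a conditionally centered Gaussian vector with coordinate variances $O(1/m)$. Its largest coordinate is therefore $O_{\mathbf P}(\sqrt{\log m/m})$.

The changed gates thus contribute $O_{\mathbf P}(m^{-1/6}\sqrt{\log m})$ to $D^{(l)}\omega^{(l)}$. Backward induction on $l$ shows that $\nabla g(x;\theta)-\nabla g(x;\theta_0)\to0$ in probability, uniformly over the ball.

By Fact 2 of Section 3.2, it follows that $\dot g_t(x)=-b_tS^*\rho_t(x)+o_{\mathbf P}(1)$, uniformly over almost every $t\le T$. The supremum of this error over $x$ is $O_{\mathbf P}(1)$.

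Use Skorokhod's theorem to make $g(\cdot;\theta_0)\to G$ uniformly. Grönwall's inequality gives convergence of $\gamma_t$ and of the values at the sample points. Integrating in time gives convergence at each $x$, and bounded convergence gives convergence in $L^2(\mu)$. ∎

## Appendix C. Proof of Lemma 3.1

Expand the processes in the eigenbasis of their covariance. The norm equivalence lets us minimize (1) coordinate by coordinate:

$$\mathcal A(a^\top G;\lambda)\asymp\sum_ii^{-\beta_0}(a^\top Z_i)^2\min(1,\lambda i^\beta),\qquad Z_i\ \text{i.i.d. }N(0,I_q).$$

Almost surely, $2^{-j}\sum_{2^j\le i<2^{j+1}}Z_iZ_i^\top\to I_q$. The right side is therefore at most a constant times

$$|a|^2\sum_{j\ge0}2^{j(1-\beta_0)}\min(1,\lambda2^{j\beta}).$$

It is at least a constant times the same expression restricted to $j\ge j_0$, for some finite random $j_0$. Since $0<\beta_0-1<\beta$, both sums are of order $\lambda^r$. ∎

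## Appendix D. Proof of Proposition 4.1

The flow (2) satisfies

$$\dot u=-bS^*\rho,\qquad\frac d{dt}\Big(\frac12\|u\|_{\mathcal H}^2-\gamma\Big)=b\langle\rho,G\rangle_n,\qquad\dot b=-b\langle\rho,f\rangle_n.$$

Integrating the first two identities gives, for all $c'\in\mathbb R$ and $v'\in\mathcal H$,

$$w\langle\bar\rho,c'G+v'\rangle_n=c'\Big(\frac12\|u\|_{\mathcal H}^2-\gamma\Big)-\langle u,v'\rangle_{\mathcal H}.\tag{8}$$

Integrating the third gives $w\operatorname{avg}\langle\rho,f\rangle_n=1-b$.

Put $e=f_t-\phi$, $\xi=Y-\phi$ and $A^2=\operatorname{avg}\|f-\phi\|_n^2$.

**Part 1: the loss.** Average the identity

$$\langle\rho,f-\phi\rangle_n=\mathcal L(f)-\mathcal L(\phi)+\tfrac12\|f-\phi\|_n^2.$$

Since the loss is nonincreasing,

$$\mathcal L(f_t)-\mathcal L(\phi)+\frac{A^2}2\le\frac1w\Big(1-b+c\gamma+\langle u,v\rangle_{\mathcal H}-\frac c2\|u\|_{\mathcal H}^2\Big)\le\lambda\Big(\frac14+M\|v\|_{\mathcal H}\Big).\tag{9}$$

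The second step uses $1/w=\lambda b$ and $b(1-b+c\log b)\le\frac14$. The latter expression is at most $b(1-b)$ for $b\le1$, and is nonpositive for $b\ge1$.

As $\mathcal L(f_t)-\mathcal L(\phi)=\frac12\|e\|_n^2-\langle\xi,e\rangle_n$, we obtain

$$\|e\|_n^2+A^2\le2\langle\xi,e\rangle_n+\lambda\big(\tfrac12+2M\|v\|_{\mathcal H}\big).\tag{10}$$

**Part 2: the norm.** We test the averaged residual against the final error. Take $c'=b-c$ and $v'=h-v$ in (8), and multiply by $b$:

$$\psi\langle\bar\rho,e\rangle_n=-\frac{b(b+c)}2\|u\|_{\mathcal H}^2-b(b-c)\log b+\langle h,v\rangle_{\mathcal H}.$$

The quantity $b(b-c)\log b$ is at least $(b-1)^2$ for $b\ge1$. It is at least $b^2\log b\ge-\frac12$ for $b\le1$. In both cases it is at least $\frac12b^2-1$. Hence

$$\psi\langle\bar\rho,e\rangle_n\le-\tfrac12M^2+1+M\|v\|_{\mathcal H}.$$

Since $\bar\rho=\operatorname{avg}(f-\phi)-\xi$, we also have $-2\langle\bar\rho,e\rangle_n\le A^2+\|e\|_n^2+2\langle\xi,e\rangle_n$. Therefore

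$$\lambda M^2\le2\lambda+2\lambda M\|v\|_{\mathcal H}+\|e\|_n^2+A^2+2\langle\xi,e\rangle_n.\tag{11}$$

Add twice (10) to (11), and use $6M\|v\|_{\mathcal H}\le\frac12M^2+18\|v\|_{\mathcal H}^2$. This gives the proposition, with an extra term on the left:

$$\|e\|_n^2+A^2+\frac\lambda2M^2\le6\langle\xi,e\rangle_n+\lambda(3+18\|v\|_{\mathcal H}^2).\tag{12}$$

∎

## Appendix E. Proof of Theorem 4.2 and Corollary 4.3

### E.1 The clock diverges

**Lemma E.1.** Suppose that $\|Y\|_n,\|G\|_\infty,\kappa\le B_1$. Suppose also that some $v$ with $\|v\|_{\mathcal H}\le B_1$ satisfies $\mathcal L(v)\le\mathcal L(0)-1/B_1$. For each $\Psi>0$ there is $t_0=t_0(\Psi,B_1)$ such that $\psi_t>\Psi$ for all $t\ge t_0$.

*Proof.* We have $\|\rho_t\|_n\le\|\rho_0\|_n\le2B_1$. By (8),

$$\gamma=\tfrac12\|u\|_{\mathcal H}^2-w\langle\bar\rho,G\rangle_n\ge-2B_1^2w.$$

Thus $\dot w\ge e^{-2B_1^2w}$, so $w_t\to\infty$ at a rate depending only on $B_1$.

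Choose $c=c(B_1)\in(0,1]$ with $\mathcal L(cG+v)\le\mathcal L(0)-1/(2B_1)$. The middle expression in (9) is at most $(1+B_1^2/(2c))/w$. Hence $\mathcal L(f_t)\le\mathcal L(0)-1/(4B_1)$ once $w$ is large.

Suppose $\psi_t\le\Psi\le w$. Then $b\le\Psi/w\le1$, and (8) gives

$$\tfrac12\|h\|_{\mathcal H}^2=b^2\gamma+\psi b\langle\bar\rho,G\rangle_n\le2B_1^2\Psi^2/w.$$

For large $w$, this makes $\|f_t\|_n$ arbitrarily small, which contradicts the bound on $\mathcal L(f_t)$. ∎

If $S^*Y\ne0$, a small multiple of $S^*Y$ satisfies the hypothesis for some $B_1$. This proves the last assertion of Theorem 4.2.

### E.2 The oracle inequality

Work on the event of Lemma I.1. Fix $c\in[0,1]$, let $v$ attain $\mathcal A(f^*-cG;\lambda)$, and use the notation of Appendix D with $\phi=cG+v$. Put

$$\mathcal E^2=\mathcal A(f^*-cG;\lambda)+\lambda+\nu(\lambda)^2,\qquad Q=Q_\lambda(0,b-c,h-v).$$

We have $Q_\lambda(1,-c,-v)^2\le2\mathcal E^2$ and $\xi=\epsilon+f^*-\phi$. Lemma I.1 therefore gives

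$$\|f^*-\phi\|_n^2\le3\mathcal E^2,\qquad\langle\xi,e\rangle_n\le C\mathcal EQ,\qquad Q^2\le2\|e\|_n^2+4\lambda M^2+4\mathcal E^2.$$

Together with (12), these imply $Q^2+A^2+\lambda M^2\le C\mathcal EQ+C\mathcal E^2$. Solving for $Q$ and using the triangle inequality, we get

$$\|f_t-f^*\|^2+\operatorname{avg}\|f-f^*\|_n^2+\lambda M^2\le C\mathcal E^2.\tag{13}$$

This proves (5).

If $\sigma=0$ and $f^*\in\mathcal H$, take $\phi=f^*$ in (12), so that $\xi=0$. Then $\|e\|_n^2+\lambda M^2\le C\lambda(1+\|f^*\|_{\mathcal H}^2)$ at every time. Applying Lemma I.1 at $\lambda_{\min}$ gives the noiseless bound. ∎

### E.3 Proof of Corollary 4.3

Let $\beta=(d+1)/d$ and $\lambda=n^{-\beta/(s\beta+1)}$. The process $G$ is almost surely bounded, and $s>1/(d+1)$ implies $\lambda/\lambda_{\min}\to\infty$. Thus (5) with $c=0$ gives the stated bound for the limiting flow whenever $\psi_t\in[1/(2\lambda),2/\lambda]$.

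Since the noise has no atoms, $S^*Y\ne0$ almost surely. With probability as close to one as desired, the limiting clock therefore exceeds $2/\lambda$ before some deterministic time $T$. Apply Proposition 3.2 on $[0,T]$. ∎

## Appendix F. Proof of Theorem 4.4

Write $\lambda=1/\psi_t$, $\lambda_*=1/\psi_*$, $H=\|h_t\|_{\mathcal H}$ and $V(\lambda)=\lambda^{-1/\beta}/n$. Then

$$V(\lambda)/\lambda^s=(\lambda_*/\lambda)^{s+1/\beta}.$$

Since $s+1/\beta>1$, the ratio $\lambda_*/\lambda_{\min}$ grows like a power of $n$.

Fix $v\in\mathcal H$ with $\|v-f^*\|\le\|f^*\|/2$. By the law of large numbers, the hypotheses of Lemma E.1 hold with a fixed $B_1$, with probability tending to one. We work on the intersection of this event with those of Lemmas I.1 and I.2, using confidence level $\delta/2$ in Lemma I.1.

For $\lambda\in[\lambda_{\min},1]$, inequality (13) gives

$$\|f_t-f^*\|^2+\operatorname{avg}\|f-f^*\|_n^2+\lambda M^2\lesssim\lambda^s+V(\lambda).\tag{14}$$

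The identity $bG-f^*=(f_t-f^*)-h$ and the triangle inequality give, for every $\lambda'>0$,

$$\big|\,b\,\mathcal A(G;\lambda')^{1/2}-\mathcal A(f^*;\lambda')^{1/2}\big|\le\|f_t-f^*\|+\sqrt{\lambda'}H.\tag{15}$$

Taking $\lambda'=\lambda$, we obtain

$$b^2\lambda^r\lesssim\lambda^s+V(\lambda)\qquad(\lambda_{\min}\le\lambda\le1).\tag{16}$$

**Part 1: the balance law.** Fix any $D_0\ge1$, and suppose $\lambda_*/D_0\le\lambda\le\lambda_0$, with $\lambda_0$ to be chosen. Constants in Parts 1 and 2 may depend on $D_0$. In this range $V(\lambda)\lesssim\lambda^s$, so (16) gives $b^2\lesssim\lambda^{s-r}\le1$.

Use (15) with $\lambda'=D\lambda\le1$:

$$\sqrt{D\lambda}\,H\ge\big(cD^{s/2}-CD^{r/2}-C\big)\lambda^{s/2}.$$

Because $s>r$, a large constant $D$ makes the bracket positive. Set $\lambda_0=1/D$. Together with (14), this gives $\lambda H^2\asymp\lambda^s$.

Let $v_G$ attain $\mathcal A(G;\lambda)$. Apply (8) to $G-v_G$ and multiply by $\lambda b^2$:

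$$\frac\lambda2H^2=\lambda b^2\gamma-\lambda b\langle h,v_G\rangle_{\mathcal H}+b\langle\bar\rho,G-v_G\rangle_n.$$

Each term on the right is at most $Cb\lambda^{(r+s)/2}$:

- For the first, use $\gamma\le b\lesssim1$.
- For the second, use $\lambda H^2\lesssim\lambda^s$ and $\lambda\|v_G\|_{\mathcal H}^2\lesssim\lambda^r$.
- For the third, write $\bar\rho=\operatorname{avg}(f-f^*)-\epsilon$. Then apply (14) and Lemma I.1, with $Q_\lambda(0,1,-v_G)\lesssim\lambda^{r/2}$.

Hence $b\gtrsim\lambda^{(s-r)/2}$. We have shown

$$b^2\asymp\lambda^{s-r},\qquad H^2\asymp\lambda^{s-1}\qquad(\lambda_*/D_0\le\lambda\le\lambda_0).\tag{17}$$

Lemma E.1 gives a constant $t_0$ after which $\lambda\le\lambda_0$. This proves assertion 2.

**Part 2: the bias.** In the same range, use (15) with $\lambda'=\varepsilon\lambda$:

$$\|f_t-f^*\|\ge\big(c\varepsilon^{r/2}-C\varepsilon^{s/2}-C\varepsilon^{1/2}\big)\lambda^{s/2}.$$

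A small constant $\varepsilon$ gives $\|f_t-f^*\|^2\gtrsim\lambda^s$.

For $t\le t_0$, the energy bound after (2) gives $b\asymp1$ and $H\lesssim1$. Then (15), with a small constant $\lambda'$, bounds the error below by a positive constant.

**Part 3: the variance.** Let $\log^2n/n\le\lambda\le\lambda_*/D^2$, where $D$ is a new large constant. Put $\lambda'=D\lambda$, so that $(\lambda')^s\le V(\lambda')/D$. We first show that the flow has fitted some noise.

Let $v_*$ attain $\mathcal A(f^*;\lambda')$. In the notation of Lemma I.2, put $v_\epsilon=(\Sigma_0+\lambda')^{-1}S^*\epsilon$. Then

$$\langle\epsilon,v_\epsilon\rangle_n=\|v_\epsilon\|^2+\lambda'\|v_\epsilon\|_{\mathcal H}^2=\nu_0(\lambda')^2\asymp V(\lambda').$$

Take $\phi=v_*+v_\epsilon/3$. For large $D$, Lemma I.1 gives

$$\mathcal L(\phi)-\mathcal L(f^*)\le-\tfrac16\nu_0(\lambda')^2+C(\lambda')^s+C\sqrt{(\lambda')^sV(\lambda')}\le-cV(\lambda'),$$

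with $c$ independent of $D$.

Moreover, $\lambda'\|\phi\|_{\mathcal H}^2\lesssim V(\lambda')$ and $\lambda M^2\lesssim V(\lambda)=D^{1/\beta}V(\lambda')$. Inequality (9) yields

$$\mathcal L(f_t)-\mathcal L(\phi)\le C\big(D^{-1}+D^{-(1-1/\beta)/2}\big)V(\lambda').$$

Fix $D$ large. Then $\mathcal L(f^*)-\mathcal L(f_t)\gtrsim V(\lambda)$, and hence $\langle\epsilon,f_t-f^*\rangle_n\gtrsim V(\lambda)$.

For fixed $\varepsilon\in(0,1)$ and large $n$, apply Lemma I.1 at $\varepsilon\lambda\ge\lambda_{\min}$ with $z=(-1,b,h)$:

$$V(\lambda)^2\lesssim\varepsilon^{-1/\beta}V(\lambda)\big(\|f_t-f^*\|^2+C\varepsilon V(\lambda)\big).$$

As $\beta>1$, a small constant $\varepsilon$ gives $\|f_t-f^*\|^2\gtrsim V(\lambda)$. Together with (14) and Part 2 for $D_0=D^2$, this proves assertion 1.

**Part 4: the speed of the clock.** Put $p=1+s-r$, and let $t_*$ be the first time at which $\psi_t=\psi_*$. It is finite by Lemma E.1. It exceeds $t_0$ for large $n$, because $\psi_t\lesssim1$ on $[0,t_0]$. By (17),

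$$w=\psi/b\asymp\psi^{(1+p)/2}\qquad\text{whenever }t\ge t_0\text{ and }\psi_t\le\psi_*.\tag{18}$$

Since $\frac d{dt}w^2=2\psi$, we have $\frac d{dt}w^{2p/(1+p)}\asymp1$ on $[t_0,t_*]$. Also $w_{t_0}\asymp1$. Hence $\psi_t^p\asymp t$ on this interval, which is assertion 3.

The final statement follows from assertion 1, evaluated at $t_*$ for the upper bound, and from the bound for $t\le t_0$ in Part 2. ∎

## Appendix G. Proof of Theorem 4.5

We work on the event of Appendix F. Note that $p+\zeta=s+1/\beta$, so $\psi_*^{p+\zeta}=n$.

The function $t\psi_t^\zeta$ is continuous, bounded by a constant on $[0,t_0]$, and tends to infinity. Times with $t\psi_t^\zeta\in[n/2,2n]$ therefore exist, and they exceed $t_0$. Fix such a time.

If $t\le t_*$, then $n\asymp t\psi_t^\zeta\asymp\psi_t^{p+\zeta}$, so $\psi_t\asymp\psi_*$.

Now suppose $t>t_*$. At every time after $t_*$ we have $\psi\gtrsim\psi_*$. Indeed, either $\psi\ge\psi_*$, or (18) applies and $w\ge w_{t_*}$. It remains to bound $\psi_t$ from above.

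If $\zeta>0$, then $\psi_t^\zeta\le2n/t_*\lesssim\psi_*^\zeta$.

If $\zeta=0$, consider the times in $[t_*,2n]$ before $\psi$ reaches $1/\lambda_{\min}$. There $\lambda^s\lesssim V(\lambda)$, so (16) gives $b^2\lesssim\psi/n$. Consequently

$$\dot w/w=b^2/\psi\lesssim1/n.$$

Grönwall's inequality gives $w\lesssim w_{t_*}$, and then

$$\psi=w^2\cdot\frac{\dot w}w\lesssim\frac{\psi_*^{1+p}}n=\psi_*.$$

For large $n$, the clock therefore never reaches $1/\lambda_{\min}$ on this interval, and the bound holds throughout.

In every case $\psi_t\asymp\psi_*$, and Theorem 4.4 gives the error. When $\zeta=0$, apply (17) with a sufficiently large $D_0$. It gives $\lambda b^2\asymp\lambda^{s+1/\beta}\asymp1/n$ and $H^2/b^2\asymp\lambda^{-1/\beta}$, which is (6). ∎

## Appendix H. Proof of Theorem 4.6

Here $\mathcal H=\mathcal H^{\rm NT}$ and $r=3/(d+1)\le3/4$. Put

$$R=\|f^*\|_{\mathcal H},\qquad\lambda=n^{-\frac{d+1}{2d+1}},\qquad\lambda'=\lambda(\log n)^{12},\qquad\ell=(\lambda')^{(r-1)/2},\qquad\bar U=c_0\lambda^{(r-1)/2}.$$

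We work on an event of probability at least $1-\delta$ on which Lemmas 3.1 and I.1 hold with fixed constants, and $|a_0|$, $\|G\|_\infty$, $\|Y\|_n$ are bounded. On this event $\nu(\lambda)^2\lesssim\lambda$.

Write $e=f_t-f^*$ and $\Lambda=\mathcal L(f_t)-\mathcal L(f^*)$. Let $\Gamma$ be the speed of $(a,u)$, so that $\dot\Lambda=-\Gamma^2$. Let $\tau$ be the first time at which $\Lambda\le\lambda'$ or $\|u\|_{\mathcal H^q}\ge\bar U$. Put $U=\max(\ell,\sup_{t<\tau}\|u_t\|_{\mathcal H^q})$.

**Part 1: roughness controls the head.** For $t\le\tau$, put $Q=Q_\lambda(0,a,a^\top u-f^*)$. Lemma 3.1 gives

$$Q^2\ge\mathcal A(a^\top G;\lambda)\ge c|a|^2\lambda^r.$$

Lemma I.1 gives

$$Q^2\le2\|e\|_n^2+2\lambda(1+2\bar U^2)|a|^2+4\lambda R^2.$$

For small $c_0$ and large $n$, the middle term is at most $Q^2/2$. Also $\|e\|_n^2\le2\Lambda+2\nu(\lambda)Q$. Hence

$$\|e\|^2\le Q^2\le16\Lambda+C\lambda.\tag{19}$$

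It suffices to show that $\tau<\infty$ and $\Lambda_\tau\le\lambda'$. This is immediate if $\tau=0$, so assume $\tau>0$.

**Part 2: the length of the path.** For $t<\tau$, convexity gives

$$\Lambda\le\langle\rho,e\rangle_n\le-a^\top\dot a+R\|S^*\rho\|_{\mathcal H}.$$

Multiplying by $|a|$, we get

$$|a|\Lambda\le-\frac13\frac d{dt}|a|^3+R\Gamma\le(|a|^2+R)\Gamma.\tag{20}$$

Multiply the first inequality by $4|a|$:

$$\frac d{dt}|a|^4\le4R|a|\Gamma-4|a|^2\Lambda\le R^2\Gamma^2/\Lambda.$$

Thus $|a|^4\le|a_0|^4+R^2\log(\Lambda_0/\Lambda)\lesssim\log n$.

While $\Lambda\ge\|f^*\|^2/100$, this bound gives $|a|\lesssim1$, and (20) gives $|a|\lesssim\Gamma$. Hence

$$|\mathcal L(f_t)-\mathcal L(0)|=\big|\langle\rho,f_t\rangle_n-\tfrac12\|f_t\|_n^2\big|\le|a|\Gamma+C|a|^2U^2\lesssim U^2\Gamma^2.$$

The length of this part of the path is at most $CU\int|\mathcal L-\mathcal L(0)|^{-1/2}\,|d\mathcal L|\lesssim U$.

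Afterwards, (19) gives $\|f_t\|\ge\|f^*\|/2$, so $|a|\gtrsim1/U$. Then (20) gives $\Lambda\lesssim U\Gamma$. The remaining length is at most $CU\int\Gamma^2/\Lambda\,dt\lesssim U\log n$.

Integrating the first inequality in (20), we conclude that

$$\int_0^\tau\Gamma\,dt+\int_0^\tau|a|\Lambda\,dt\lesssim U\log n.\tag{21}$$

**Part 3: an approximate conservation law.** Let $v_j$ attain $\mathcal A(G_j;\lambda')$, and put $v=(v_j)$. Then $\|v\|_{\mathcal H^q}\lesssim\ell$ and $Q_\lambda(0,a,-a^\top v)\lesssim|a|(\lambda')^{r/2}$. By (7), Lemma I.1, (19) and $\Lambda\ge\lambda'$,

$$\frac12\frac d{dt}\big(\|u+v\|_{\mathcal H^q}^2-|a|^2\big)=\langle\rho,a^\top(G-v)\rangle_n\lesssim|a|(\lambda')^{r/2}\sqrt\Lambda\le\ell|a|\Lambda.$$

Integrating and using (21) gives $U^2\lesssim\ell U\log n$. Therefore

$$U\lesssim\ell\log n\le\lambda^{(r-1)/2}(\log n)^{-1/2}.$$

For large $n$ this gives $U<\bar U/2$, so the flow cannot stop by reaching $\bar U$.

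**Part 4: avoiding the saddles.** Suppose $\tau=\infty$. By (21), the flow converges to a critical point with $\Lambda\ge\lambda'$. At that point (20) forces $a=0$. Hence $\mathcal L(0)>0$, that is, $Y\ne0$.

The sample points $X$ are almost surely distinct, and both RKHSs contain all smooth functions. The Gram matrices of $K^{\rm NT}$ and $K^{\rm RF}$ are therefore invertible. Let $\mathbf K$ be the first of them, and put $Z=\mathbf K^{-1/2}(G+u)(X)\in\mathbb R^{n\times q}$.

The pair $(a,Z)$ follows the Euclidean gradient flow of $\frac1{2n}|\mathbf K^{1/2}Za-Y|^2$. Given the sample, its initial value has a density. At $a=0$, the $ZZ$ block of the Hessian vanishes and the mixed block does not. The Hessian thus has a negative eigenvalue.

For a smooth function whose gradient flow exists for all positive times, the initial points converging to critical points with a negative Hessian eigenvalue form a Lebesgue null set [31]. Hence $\tau<\infty$ almost surely on our event. By (19), $\|f_\tau-f^*\|^2\lesssim\lambda'$. ∎

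## Appendix I. Technical Lemmas

Let $\Phi(x)=(f^*(x),G(x),K(x,\cdot))$, so that $|\Phi|\le B$ and $\varphi_z=\langle z,\Phi\rangle$. Put

$$\Sigma=\mathbf E[\Phi\otimes\Phi],\qquad\nu(\lambda)=\Big|(\Sigma+\lambda)^{-1/2}\frac1n\sum_i\epsilon_i\Phi(x_i)\Big|.$$

**Lemma I.1 (Sampling).** Under Assumption 1, with probability at least $1-\delta$, the following hold for all $\lambda\ge\lambda_{\min}$ and all $z$:

$$\tfrac12Q_\lambda(z)^2\le\|\varphi_z\|_n^2+\lambda|z|^2\le\tfrac32Q_\lambda(z)^2,$$

$$|\langle\epsilon,\varphi_z\rangle_n|\le\nu(\lambda)Q_\lambda(z),\qquad\nu(\lambda)^2\le\frac{C\sigma^2(\mathcal N(\lambda)+q)}{n\sqrt\delta}.$$

*Proof.* We use the operator Bernstein inequality [26, Theorem 7.3.1], extended to Hilbert spaces in [27]. It states the following, with absolute constants. If $\Xi_i$ are i.i.d. centered self-adjoint operators with $\|\Xi_i\|\le J$ and $\mathbf E\Xi_i^2\preceq\mathbf V$ for a trace class operator $\mathbf V$, then

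$$\mathbf P\Big(\Big\|\frac1n\sum_i\Xi_i\Big\|\ge\frac12\Big)\le C\frac{\operatorname{tr}\mathbf V}{\|\mathbf V\|}\exp\Big(-\frac{cn}{\|\mathbf V\|+J}\Big).$$

Apply this at $\lambda=\lambda_{\min}$ to

$$\Xi_i=(\Sigma+\lambda)^{-1/2}\big(\Phi(x_i)\otimes\Phi(x_i)-\Sigma\big)(\Sigma+\lambda)^{-1/2}.$$

We may take $J=B^2/\lambda\le n$ and $\mathbf V=J(\Sigma(\Sigma+\lambda)^{-1}+P)$, where $P$ is any rank-one projection. The failure probability is at most $C(n+1)e^{-cn/J}\le\delta/2$. This proves the first assertion at $\lambda_{\min}$, and hence at every larger $\lambda$.

The second assertion is the Cauchy–Schwarz inequality.

For the third, put $\tilde{\mathcal N}(\lambda)=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$. Eigenvalue interlacing gives $\tilde{\mathcal N}\le\mathcal N+q+1$. With $\chi_i=\epsilon_i(\Sigma+\lambda)^{-1/2}\Phi(x_i)$, write

$$n\nu^2=\frac1n\sum_i|\chi_i|^2+\frac1n\sum_{i\ne j}\langle\chi_i,\chi_j\rangle.$$

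The mean is at most $\sigma^2\tilde{\mathcal N}$. The two sums are uncorrelated, with variances at most $\sigma^4\tilde{\mathcal N}B^2/(n\lambda)$ and $2\sigma^4\tilde{\mathcal N}$. So $\operatorname{Var}(n\nu^2)\le3\sigma^4\tilde{\mathcal N}$.

For $j\ge0$, let $\lambda^{(j)}$ be the smallest $\lambda\ge\lambda_{\min}$ with $\tilde{\mathcal N}(\lambda)\le2^j$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta/2$,

$$n\nu(\lambda^{(j)})^2\le\big(1+\sqrt{12/\delta}\big)\sigma^22^j\qquad\text{for all }j.$$

Given $\lambda$, take the least $j$ with $\tilde{\mathcal N}(\lambda)\le2^j$, and use that $\nu$ is nonincreasing. ∎

**Lemma I.2 (Size of the noise).** Let $\Sigma_0=\mathbf E[K(x,\cdot)\otimes K(x,\cdot)]$ and $\nu_0(\lambda)=\|(\Sigma_0+\lambda)^{-1/2}S^*\epsilon\|_{\mathcal H}$. Under Assumptions 1 and 2, with probability tending to one,

$$\nu_0(\lambda)^2\asymp\lambda^{-1/\beta}/n\qquad\text{for all }\lambda\in[2\lambda_{\min},\lambda_*].$$

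*Proof.* The same calculation shows that $n\nu_0^2$ has mean between $\sigma_0^2\mathcal N$ and $\sigma^2\mathcal N$, and variance at most $3\sigma^4\mathcal N$. Apply Chebyshev's inequality at the points $2^{-j}\lambda_*\ge\lambda_{\min}$. The probability of any deviation by more than half the mean is at most $C\sum_j(2^{-j}\lambda_*)^{1/\beta}$, which tends to zero. Monotonicity of $\nu_0$ handles the values between these points. ∎
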